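\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\var{\mathsf{Var}}
\def\KL{\mathsf{KL}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\cG{\mathcal{G}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}

\title{Validating heterogeneous treatment effect estimators without smoothness:\\ a minimax formula for every bounded effect measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of heterogeneous treatment effects (HTE) are compared and combined on test data in which the effect is never observed. For the difference in means, a randomized test set allows this at the parametric rate however rough the outcome regressions are. We determine what is possible on other scales. Take any dominated outcome model and any bounded real effect measure, with arbitrary dependence on the covariates. Given $n$ test units, the minimax expected excess squared error over the best of $M$ estimators is the value at $(\log M)/n$ of a mutual information problem for a single unit. This formula is accurate within a universal constant for all $n$ and $M\ge2$, and within a factor $1+o(1)$ as $M\to\infty$, uniformly over $n$ and over models. Its value at $1/n$ gives, up to constants, the minimax accuracy of the relative error of two estimators. A variant covers leading constants above one.

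In randomized trials with parameters in compact ranges, the common scales behave very differently. The risk ratio has a sharp threshold for the leading constant. The log odds ratio allows no vanishing remainder at any leading constant. The Poisson log rate ratio has the parametric remainder at every leading constant above one, but no polynomial rate at one. The log hazard ratio, with a covariate-dependent baseline hazard and a large enough leading constant, has remainder of order $((\log M)/n)^{2/3}$.
\end{abstract}

\section{Introduction}

Many methods are available for estimating heterogeneous treatment effects (HTE), and a practitioner must use test data to choose among the resulting estimators or to combine them. The scale of the effect depends on the application. Differences in means are usual for continuous outcomes, while risk ratios, odds ratios, rate ratios and hazard ratios are usual for binary, count and survival outcomes.

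Validation is difficult because no test unit reveals its treatment effect. \citet{gao} observed that the \emph{relative} error of two estimators is linear in the unknown effect. For the difference in means it can therefore be estimated without bias in a randomized trial, however poorly the outcome regressions are modeled. This matters because a validation method that needs an accurate outcome model assumes much of what it is meant to check. Gao also proposed an extension to the natural parameter scale, and asked how relative errors could be used to build a more accurate estimator. These proposals lead to a general question. On which scales can HTE estimators be validated with no assumption on how the outcome depends on the covariates, and at what cost?

In this paper, we answer this question under squared error for every bounded real effect measure in a dominated outcome model. The answer is a concave function $\Psi_\gamma$, defined from the model for a single unit. Let $\cR_\gamma(n,M)$ be the smallest possible remainder in an oracle inequality in expectation with leading constant $1+\gamma$, given $M\ge2$ estimators and $n$ test units. Our main result is
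\[
c_M\,\Psi_{\gamma/c_M}\Big(\frac{\log M}{n}\Big)\le \cR_\gamma(n,M)\le \Psi_\gamma\Big(\frac{\log M}{n}\Big),
\]
where the constants $c_M$ depend only on $M$, are bounded away from zero, and tend to one. We also show that $\cE(n)$, the minimax mean squared error for the relative error per unit of squared distance between the two estimators, is within universal constants of $\Psi_0(1/n)$.

We then evaluate $\Psi_\gamma$ on the common scales, as summarized in Table~\ref{tab}. One consequence is that the global double robustness of the relative error does not carry over to logistic or Poisson outcomes, contrary to what is stated in \citet[Section 4.3]{gao}. No other estimator can restore it. For Poisson outcomes, one can still come within any factor $1+\gamma>1$ of the best estimator at the parametric rate.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Scale & Relative error $\cE(n)$ & Remainder $\cR_\gamma(n,M)$, with $\eps=(\log M)/n\le1$\\
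\midrule
Risk difference & $\asymp 1/n$ & $\sim \eps/(2e(1-e))$ as $M\to\infty$, $\eps\to0$\\
Risk ratio, baseline risk in $[a,b]$ & does not vanish & $\asymp\eps$ if $1+\gamma>(a+b)^2/(4ab)$; the threshold is sharp\\
Log odds ratio & does not vanish & does not vanish for any $\gamma$\\
Poisson log rate ratio & $n^{-(c+o(1))/\log\log n}$ & $\asymp\eps$ if $\gamma>0$; \ $\eps^{o(1)}$ if $\gamma=0$\\
Log hazard ratio & $\gtrsim n^{-2/3}$ & $\asymp\eps^{2/3}$ for large enough $\gamma$\\
\bottomrule
\end{tabular}
\caption{Randomized trials with treatment probability $e$. Section~\ref{sec:scales} specifies each model and its parameter range.}
\label{tab}
\end{table}

\noindent\textbf{Organization}. Section~\ref{sec:background} formulates the problem and reviews related work. Section~\ref{sec:relative} defines $\Psi_\gamma$ and characterizes the estimation of relative errors. Section~\ref{sec:regret} gives the validation procedure and the main theorem. Section~\ref{sec:scales} treats binary, count and survival outcomes, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendix.

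\section{Formulation and background}\label{sec:background}

\subsection{Potential outcome model}

The test data are $n$ i.i.d.\ units with covariates $X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$ and outcome $Y_i=Y_i(W_i)$. We write $O_i=(W_i,Y_i)$. Under unconfoundedness and overlap, the law of $Y$ given $X=x$ and $W=w$ is the law of $Y(w)$ given $X=x$. An effect measure is therefore a feature of the law of $O$ given $X=x$.

\begin{assumption}[Outcome model]\label{as:model}
Given $X=x$, the variable $O$ has law $P_{\theta(x)}$. Here $\{P_\theta:\theta\in\Theta\}$ is a known family, possibly infinite-dimensional, that is dominated by a $\sigma$-finite measure $\nu$.
\end{assumption}

\begin{assumption}[Effect measure]\label{as:effect}
The HTE is $\tau(x)=T(\theta(x))$, where $T:\Theta\to\mathbb R$ is known, bounded and not constant.
\end{assumption}

Both assumptions are in force throughout. The covariate law $\PP_X$ and the function $\theta(\cdot)$ are unknown and arbitrary, subject only to the measurability of $P_{\theta(x)}$ and $\tau(x)$. In a randomized trial, $P_\theta(W=1)$ is a known constant $e\in(0,1)$. The general theorems also allow the propensity score to be a component of $\theta$. We write $\cT$ for the smallest closed interval containing $T(\Theta)$, and $L$ for its length.

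\subsection{Absolute error, relative error, and regret}

We are given HTE estimators $\hat\tau_1,\dots,\hat\tau_M$ with values in $\cT$. They are trained on other data and treated as fixed. The absolute error of an estimator and the relative error of a pair are
\[
\phi(\hat\tau)=\int(\hat\tau-\tau)^2\,d\PP_X,\qquad \delta=\phi(\hat\tau_1)-\phi(\hat\tau_2).
\]
A main attraction of the relative error is that its uncertainty shrinks with the distance between the two estimators. We therefore measure its difficulty by
\[
\cE(n)=\sup_{\hat\tau_1,\hat\tau_2}\ \inf_{\hat\delta}\ \sup_{\PP_X,\theta(\cdot)}\ \frac{\EE(\hat\delta-\delta)^2}{\int(\hat\tau_1-\hat\tau_2)^2\,d\PP_X},
\]
where the suprema range over cases with a positive denominator.

The purpose of validation is to obtain an estimator nearly as accurate as the best candidate. For $\gamma\ge0$, the minimax regret is
\[
\cR_\gamma(n,M)=\sup_{\hat\tau_1,\dots,\hat\tau_M}\ \inf_{\hat\tau}\ \sup_{\PP_X,\theta(\cdot)}\Big\{\EE\,\phi(\hat\tau)-(1+\gamma)\min_{j\le M}\phi(\hat\tau_j)\Big\}.
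\]
The infimum is over all estimators built from the test data and the candidates. Our lower bounds thus also apply to rules that select one candidate.

\subsection{Literature of HTE validation}

Earlier validation methods use matching \citep{rolling} or influence functions \citep{alaa,gao}. \citet{guo} use relative errors to construct confidence sets for the best of several estimators. For the difference in means, \citet{lan} attain the aggregation rate $(\log M)/n$ of ordinary regression \citep{tsybakov,audibert}, up to a product of nuisance errors. Learners for other scales are developed by \citet{dina}, \citet{laan} and \citet{ge}. Minimax theory for HTE estimation, such as \citet{kennedy}, relies on smoothness, which we do not assume.

It is classical that odds ratios and hazard ratios are not collapsible \citep{gail,greenland,aalen}, and that a functional needs convex level sets to have a strictly consistent loss function \citep{gneiting}. Neither fact determines what an arbitrary procedure can achieve. For example, we find that hazard ratio estimators can be validated with a vanishing remainder, while odds ratio estimators cannot.

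Our proofs use several existing ideas. The upper bound on the regret adapts the exploration-by-optimization method of \citet{lattimore}, as developed by \citet{foster} and \citet{xu}. The general upper and lower bounds in that literature differ by a factor such as the logarithm of the number of decisions; see also \citet{chen}. Our lower bound closes this gap for the validation problem, including the constant. It combines randomly drawn regression functions \citep{robins,barber} with the soft covering argument of \citet{wyner} and \citet{han}. Theorem~\ref{thm:relative} adapts the duality for linear functionals of \citet{donoho} and \citet{polyanskiy}, and the Poisson calculation uses moment matching as in \citet{wu}. To our knowledge, the sharp formula of Theorem~\ref{thm:main} and the classification in Section~\ref{sec:scales} are new.

\section{Relative error and its limits}\label{sec:relative}

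\subsection{The information profile}

When $\theta(\cdot)$ is arbitrary, a finite sample cannot distinguish rapid variation of $\theta(x)$ from a random $\theta$. This leads us to mixtures. A \emph{configuration} is a finitely supported joint law of $(S,U,\theta)$, where $\theta\in\Theta$ and $S,U$ take values in arbitrary finite sets. Given these variables, draw $O\sim P_\theta$, write $T=T(\theta)$, and define
\[
B=\EE\big(\EE[T\mid S,U]-\EE[T\mid S]\big)^2,\qquad V=\EE\,\var(T\mid S,U),\qquad I=I(U;O\mid S).
\]
The last quantity is conditional mutual information in nats. One may think of $S$ as a known stratum and of $U$ as additional knowledge held by a good candidate. Then $B$ is the accuracy that this knowledge brings, $V$ is the candidate's remaining error, and $I$ is the evidence about $U$ in one test unit. The \emph{information profile} is
\begin{equation}\label{eq:profile}
\Psi_\gamma(\eps)=\sup\{B-\gamma V:\ \text{configurations with } I\le\eps\},\qquad \eps\ge0.
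\end{equation}
It is nonnegative, nondecreasing and concave in $\eps$ (Lemma~\ref{lem:basic}), and depends only on $\{P_\theta\}$, $T$ and $\gamma$.

\subsection{Relative error estimation via pseudo-outcomes}

For a function $\Gamma(O)$, called a pseudo-outcome, consider
\begin{equation}\label{eq:deltahat}
\hat\delta=\frac1n\sum_{i=1}^n\big(\hat\tau_1(X_i)-\hat\tau_2(X_i)\big)\big(\hat\tau_1(X_i)+\hat\tau_2(X_i)-2\Gamma(O_i)\big).
\end{equation}
Estimators of this form are optimal on every scale, provided that $\Gamma$ is allowed some bias.

\begin{theorem}\label{thm:relative}
Under Assumptions~\ref{as:model} and~\ref{as:effect}, for every $n\ge1$,
\[
\tfrac18\Psi_0(1/n)\le\cE(n)\le44\,\Psi_0(1/n).
\]
The upper bound is attained by \eqref{eq:deltahat} with a pseudo-outcome that satisfies, for all $\theta$,
\[
|\EE_\theta\Gamma-T(\theta)|^2\le\Psi_0(1/n),\qquad \var_\theta\Gamma\le n\Psi_0(1/n).
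\]
Moreover, $\cE(n)=O(1/n)$ if and only if some $\Gamma$ has $\EE_\theta\Gamma=T(\theta)$ for all $\theta$ and $\sup_\theta\var_\theta\Gamma<\infty$.
\end{theorem}

\subsection{Issues of relative error}

An unbiased pseudo-outcome is a strong requirement. For binary outcomes it forces $T$ to be affine in the two risks. However, validation does not always require the value of $\delta$. If we accept a leading constant $1+\gamma$, then mixtures in which every candidate is inaccurate become less harmful. The term $-\gamma V$ in \eqref{eq:profile} accounts for this, as the next section shows.

\section{Minimax regret of validation}\label{sec:regret}

\subsection{Validation via sequential reweighting}

Our procedure maintains weights on the candidates. At each unit it makes a prediction and updates the weights. The two are chosen so that any candidate that is much better than the prediction gains weight on average. For $\eps>0$, let $\beta\ge0$ be a supergradient of $\Psi_\gamma$ at $\eps$.

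\begin{proposition}\label{prop:rule}
Fix $\gamma\ge0$, $\eps>0$, $\zeta>0$ and $M$. Let $\omega$ range over positive probability vectors of length $M$, and let $u$ range over $\cT^M$. There are a measurable prediction $t=t(\omega,u)\in\cT$ and a jointly measurable probability vector $q(o)=q(o\mid\omega,u)$, with entries bounded away from zero, such that for all $j\le M$ and $\theta\in\Theta$,
\begin{equation}\label{eq:rule}
(t-T(\theta))^2-(1+\gamma)(u_j-T(\theta))^2\le\Psi_\gamma(\eps)-\beta\eps+\zeta+\beta\,\EE_\theta\log\frac{q_j(O)}{\omega_j}.
\end{equation}
\end{proposition}

Finding $(t,q)$ is a convex feasibility problem. Algorithm~\ref{algo} applies the rule along the test set.

\begin{algorithm}[h]
\caption{Validation on a general effect scale}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input}: candidates $u(x)=(\hat\tau_1(x),\dots,\hat\tau_M(x))$, test data, $\gamma\ge0$, tolerance $\zeta>0$.
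\STATE Take $(t,q)$ from Proposition~\ref{prop:rule} with $\eps=(\log M)/n$. Set $\omega^{(1)}=(1/M,\dots,1/M)$.
\FOR{$i=1,\dots,n$}
\STATE Define $\hat\tau^{(i)}(x)=t(\omega^{(i)},u(x))$ and update $\omega^{(i+1)}=q(O_i\mid\omega^{(i)},u(X_i))$.
\ENDFOR
\STATE \textbf{Output}: $\hat\tau=n^{-1}\sum_{i=1}^n\hat\tau^{(i)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are numbers $c_M\in(0,1]$, $M\ge2$, with $\inf_Mc_M>0$ and $c_M\to1$, such that the following holds. For every model satisfying Assumptions~\ref{as:model} and~\ref{as:effect}, and all $n\ge1$, $M\ge2$ and $\gamma\ge0$,
\[
c_M\,\Psi_{\gamma/c_M}\Big(\frac{\log M}{n}\Big)\le \cR_\gamma(n,M)\le \Psi_\gamma\Big(\frac{\log M}{n}\Big).
\]
Algorithm~\ref{algo} attains the upper bound up to the additive tolerance $\zeta$. The lower bound holds even if $\PP_X$ is known to be uniform. In particular, uniformly over $n$ and over models,
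\[
\cR_0(n,M)=(1+o(1))\,\Psi_0\Big(\frac{\log M}{n}\Big)\qquad\text{as }M\to\infty.
\]
\end{theorem}

The usual lower bound for aggregation splits the covariate space into about $\log M$ regions, with an independent unknown in each. The test data then partly reveal each unknown, which loses a constant factor. We instead let the candidates be random codewords over many more than $n$ small cells. While $nI$ stays below $\log M$, many codewords fit the test data about equally well, and they disagree on unvisited cells. The data then say almost nothing about the effect at a new point. This is why the constant is sharp, and why the theorem can locate exact thresholds in $\gamma$.

\subsection{Consequences}

Theorems~\ref{thm:relative} and~\ref{thm:main}, with the concavity of $\Psi_0$, show that $\cR_0(n,M)$ is within universal constants of $\cE(\lceil n/\log M\rceil)$ when $\log M\le n$. Thus, on every scale, relative errors govern validation with leading constant one. With a larger leading constant, validation can be much easier than estimating relative errors, as the next section shows.

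The upper bound also extends to overlapping subgroups, by the specialist updates of \citet{freund}. Let $\phi_G$ denote the absolute error conditional on $X\in G$.

\begin{corollary}\label{cor:groups}
Let $\cG$ be a finite family of measurable subgroups, $p\in(0,1]$ and $\zeta>0$. There is a single estimator $\hat\tau$ such that, for every $G\in\cG$ with $\PP_X(G)\ge p$,
\[
\EE\,\phi_G(\hat\tau)\le(1+\gamma)\min_j\phi_G(\hat\tau_j)+\Psi_\gamma\Big(\frac{\log(M|\cG|)}{np}\Big)+\zeta.
\]
\end{corollary}

\section{Binary, count, and survival outcomes}\label{sec:scales}

In this section the test set is a randomized trial with constant treatment probability $e$, and $\eps=(\log M)/n\le1$. Constants may depend on the model and on $\gamma$, but not on $n$ or $M$.

\subsection{Binary outcomes}

Let $\theta=(\mu_0,\mu_1)$ be the risks under control and treatment, and let $\Theta\subset[0,1]^2$ be compact and convex. Define $\gamma^*$ as the smallest $\gamma\ge0$ such that
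\[
\big(\EE\,T(\theta)-T(\EE\theta)\big)^2\le\gamma\,\var\,T(\theta)
\]
for every finitely supported law on $\Theta$. Set $\gamma^*=\infty$ if there is no such $\gamma$. This number compares the gap between the average and the marginal effect with the heterogeneity of the effect. We call $T$ \emph{collapsible} if its level sets are convex, so that pooling strata with a common effect preserves that effect.

\begin{theorem}\label{thm:binary}
Assume that $T$ is Lipschitz on $\Theta$.
\begin{itemize}
\item[(a)] If $\gamma>\gamma^*$, then $\cR_\gamma(n,M)\asymp\eps$. If $\gamma<\gamma^*$, then $\inf_n\cR_\gamma(n,M)>0$ for some finite $M$.
\item[(b)] If $T$ is affine, then $\gamma^*=0$ and $\cE(n)\asymp1/n$. Otherwise $\gamma^*>0$ and $\inf_n\cE(n)>0$.
\item[(c)] If $T$ is not collapsible, then $\gamma^*=\infty$ and $\inf_{n,\gamma}\cR_\gamma(n,2)>0$. This holds even if one of the two candidates is known to equal $\tau$.
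\item[(d)] If $T$ extends to a collapsible $C^1$ function with nonvanishing gradient on an open convex set containing $\Theta$, then $\gamma^*<\infty$.
\end{itemize}
\end{theorem}

The three standard scales illustrate the three possibilities for $\gamma^*$.

\begin{corollary}\label{cor:binary}
\leavevmode
\begin{itemize}
\item[(a)] For the risk difference on $\Theta=[0,1]^2$ and any $\gamma\ge0$, as $M\to\infty$ and $\eps\to0$,
\[
\cR_\gamma(n,M)=(1+o(1))\,\frac{\log M}{2e(1-e)\,n}.
\]
\item[(b)] For the risk ratio on $\Theta=\{a\le\mu_0\le b,\ t_-\le\mu_1/\mu_0\le t_+\}$, with $0<a<b\le1$ and $0\le t_-<t_+\le1/b$,
\[
1+\gamma^*=\frac{(a+b)^2}{4ab}.
\]
\item[(c)] For the log odds ratio on any closed square in $(0,1)^2$, $\gamma^*=\infty$. If the square has small side $s$ and a fixed center with $\mu_0\ne\mu_1$, then $\cE(n)\ge cs^4$ for all $n$, with $c>0$ independent of $s$.
\end{itemize}
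\end{corollary}

In part (c), $s$ represents the accuracy with which the outcome regressions are already known. To have $\cE(n)=O(1/n)$ one needs $s=O(n^{-1/4})$, although the propensity score is known. For the difference in means, this is the requirement that the relative error removes.

\subsection{Count outcomes}

Let $Y$ given $W=w$ be Poisson with mean $\mu_w$. Let $\Theta=[a,b]^2$ with $0<a<b$, and let $T=\log\mu_1-\log\mu_0$. Put $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$.

\begin{theorem}\label{thm:poisson}
In the Poisson model, the following hold.
\begin{itemize}
\item[(a)] As $\eps\to0$,
\[
\cR_0(n,M)=\exp\Big\{-(2\log\rho+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big\}.
\]
The same expression with $\eps=1/n$ holds for $\cE(n)$.
\item[(b)] For every fixed $\gamma>0$, $\cR_\gamma(n,M)\asymp\eps$.
\end{itemize}
\end{theorem}

Suppose that the one-step estimator of \citet[Section 4.3]{gao} were unbiased for arbitrary outcome models whenever the propensity score is correct. Using it with fixed working models would give $\cE(n)=O(1/n)$. Theorem~\ref{thm:poisson}(a) and Corollary~\ref{cor:binary}(c) rule this out. Gao's results for the difference in means are not affected.

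\subsection{Survival outcomes}

Let $\theta=(\lambda,T)$, where $\lambda:[0,1]\to[a,b]$ is measurable, $|T|\le t_0$, $0<a<b$ and $t_0>0$. The event time in arm $w$ has hazard $\exp(wT)\lambda(\cdot)$, and $Y$ is the minimum of the event time and one. The hazards of the two arms are thus proportional at each $x$, while the whole baseline hazard curve may vary with $x$.

\begin{theorem}\label{thm:cox}
In this survival model, $\cR_\gamma(n,M)\gtrsim\eps^{2/3}$ for every $\gamma\ge0$, and $\cE(n)\gtrsim n^{-2/3}$. There is a finite $\gamma_0$, depending only on $a,b,t_0$, such that $\cR_\gamma(n,M)\asymp\eps^{2/3}$ for every $\gamma\ge\gamma_0$.
\end{theorem}

The exponent arises because the hazard ratio is nearly collapsible early in follow-up. Using only events before time $h$ leaves a squared bias of order $h^2$ and a statistical error of order $\eps/h$. The lower bound shows that later events cannot improve the rate.

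\section{Discussions}\label{sec:discussion}

Without assumptions on covariate dependence, the cost of validating HTE estimators is determined by the information profile. Root-$n$ relative errors, in the sense of $\cE(n)$, require an unbiased pseudo-outcome. Validation up to a constant factor requires less, and for regular binary scales it is possible exactly when the scale is collapsible.

Several questions remain open.
\begin{itemize}
\item Our regret bounds hold in expectation, and Algorithm~\ref{algo} need not return one of the candidates. We do not have sharp formulas for high-probability bounds or for selection rules.
\item The problem in Proposition~\ref{prop:rule} can be infinite-dimensional. We make no claim of computational efficiency and have not studied the procedure numerically.
\item The lower bounds use rapidly varying $\theta(\cdot)$. They do not apply under smoothness, or when a nuisance component is shared across covariate values. In particular, we do not determine the rate for the Cox model with a common baseline hazard.
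\end{itemize}

\appendix

\section{Notations}

Densities and integrals over $o$ are with respect to $\nu$. In a configuration, $\pi_{s,u}$, $p_{s,u}$ and $m_{s,u}$ denote the law of $\theta$, the density of $O$ and the mean of $T$ given $(S,U)=(s,u)$. We write $p_s$ and $m_s$ when conditioning on $S=s$ alone. Thus $I=\EE\,\KL(p_{S,U}\|p_S)$. We put $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and use the standard inequalities $H^2\le\KL\le\chi^2$.

The \emph{two-point configuration} of $\pi_+$ and $\pi_-$ has one stratum and a uniform $U\in\{+,-\}$. It satisfies
\begin{equation}\label{eq:two}
B=\frac{(m_+-m_-)^2}{4},\qquad I\le\chi:=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac12\int|p_+-p_-|.
\end{equation}

We use the minimax theorem in the following form \citep{fan}. Let $\{F_i\}$ be real, convex, lower semicontinuous functions on a compact convex subset of a Hausdorff topological vector space. If every finite convex combination of the $F_i$ has minimum at most $c$, then some point satisfies $F_i\le c$ for all $i$.

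\section{Proofs}

\subsection{Configurations and random tables}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] $\Psi_\gamma$ is nondecreasing and concave, and $L^2\min(\eps,1)/4\le\Psi_\gamma(\eps)\le L^2/4$.
\item[(b)] Given a configuration with values $(B,V,I)$, an integer $K\ge2$ and $p\in(0,1]$, there is a configuration in which $U$ is uniform on $\{1,\dots,K\}$ and independent of $S$, with values
\[
B'=p(1-1/K)B,\qquad V'=pV,\qquad I'\le pI.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choosing between two configurations at random, and recording the choice in $S$, averages their values $(B,V,I)$. This gives concavity. Mixing with a configuration in which $\theta$ is constant multiplies $(B,V,I)$ by any chosen $p\in[0,1]$; we call this \emph{thinning}. Two point masses whose effects differ by nearly $L$ give $B$ nearly $L^2/4$, $V=0$ and $I\le\log2<1$. Thinning then proves the lower bound in (a). The other claims in (a) are immediate.

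For (b), draw $U_1,\dots,U_K$ independently from the law of $U$ given $S$. Let $S'=(S,U_1,\dots,U_K)$, let $U'$ be independent and uniform on $\{1,\dots,K\}$, and draw $\theta\sim\pi_{S,U_{U'}}$. Then $V$ is unchanged. The new $B$ is the expected empirical variance of $m_{S,U_1},\dots,m_{S,U_K}$, which is $(1-1/K)B$. The average divergence from $p_{S,U_1},\dots,p_{S,U_K}$ to a common density is minimized by their mixture. Comparing that mixture with $p_S$ shows that $I$ does not increase. Finally, thin by $p$.
\end{proof}

\noindent\textbf{Random tables}. All lower bounds use the following construction. Take a configuration of the form in Lemma~\ref{lem:basic}(b), and let $\PP_X$ be uniform. Partition the covariate space into strata of masses $\PP(S=s)$, and each stratum into $N$ cells of equal mass. Write $s(c)$ for the stratum of cell $c$. A \emph{code} is an array $k(j,c)\in\{1,\dots,K\}$, $j\le M$, whose columns $k(\cdot,c)$ are i.i.d.\ across cells. Draw $J$ uniformly from $\{1,\dots,M\}$, independently of the code. On cell $c$, set
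\[
\hat\tau_j=m_{s(c),k(j,c)},\qquad \theta(\cdot)=\theta_c\sim\pi_{s(c),k(J,c)},
\]
with the $\theta_c$ independent given $J$ and the code. The statistician knows the code, but not $J$ or the $\theta_c$. Every realization is an admissible problem, so the Bayes risk is a lower bound for the minimax risk.

Let $X_0$ be an independent new covariate, and let $S_i$ be the stratum of $X_i$. In the \emph{ideal experiment}, each of $X_0,\dots,X_n$ receives its own fresh cell. We write $k(j,i)$ for the code at the cell of $X_i$. Given $S_0,\dots,S_n$, two of the actual covariates share a cell with probability at most $(n+1)^2/N$. If none do, then $J$ and the variables at the visited cells have the ideal law. In that case the positions within strata and the unvisited columns carry no further information. Hence, for estimating $\tau(X_0)$ or a function of $J$ under squared loss, the Bayes risk is at least $1-(n+1)^2/N$ times the ideal one. We let $N\to\infty$.

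Let $A$ be the ideal Bayes risk for estimating $m_{S_0,k(J,0)}$. Given $(S_0,k(J,0))$, the effect $\tau(X_0)$ has this mean and is independent of everything the statistician sees. Its Bayes risk is therefore $A+V'$. Also $\EE\min_j\phi(\hat\tau_j)\le\EE\,\phi(\hat\tau_J)=V'$. Consequently,
\begin{equation}\label{eq:bayes}
\cR_\gamma(n,M)\ge A-\gamma V'.
\end{equation}

\begin{lemma}[Two codewords]\label{lem:twowords}
Let $K=M=2$, $k(j,c)=j$ and $nI'\le1/8$. In the ideal experiment, the posterior probability $\xi$ of $J=1$ satisfies $\EE[4\xi(1-\xi)]\ge1/2$, and $A\ge B'/2$.
\end{lemma}

\begin{proof}
Put $h^2=\EE H^2(p_{S,1},p_{S,2})$. The triangle inequality through $p_S$ gives $h^2\le4I'$. Let $f_j$ be the density of $(S_i,O_i)_{1\le i\le n}$ given $J=j$. By the Cauchy--Schwarz inequality,
\[
\EE[4\xi(1-\xi)]=\int\frac{2f_1f_2}{f_1+f_2}\ge\Big(\int\sqrt{f_1f_2}\Big)^2=(1-h^2/2)^{2n}\ge1-4nI'\ge\frac12.
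\]
Since $S_0$ is independent of the test data, $A=\EE[\xi(1-\xi)]\,\EE(m_{S,1}-m_{S,2})^2$. The last factor equals $4B'$.
\end{proof}

\begin{lemma}[Random codewords]\label{lem:cover}
Fix $K\ge2$ and $\eta\in(0,1)$, and let all $k(j,c)$ be independent and uniform. There is $M_0$, depending only on $K$ and $\eta$, such that $M\ge M_0$ and $nI'\le(1-\eta)\log M$ imply $A\ge(1-\eta)B'$.
\end{lemma}

\begin{proof}
\textbf{Change of measure}. Let $Q$ be the law under which the pairs $(S_i,O_i)$, $1\le i\le n$, are i.i.d.\ with $O_i\sim p_{S_i}$, and these pairs, $S_0$ and the code are independent. Define
\[
\Lambda_j=\prod_{i=1}^n\frac{p_{S_i,k(j,i)}(O_i)}{p_{S_i}(O_i)},\qquad A_k=\frac KM\sum_{j=1}^M\Lambda_j\1\{k(j,0)=k\},\qquad a_k=\min(A_k,1).
\]
Given $J=j$, the observed variables have density $\Lambda_j$ with respect to $Q$. Any estimator $t$ therefore has Bayes risk
\[
\EE_Q\frac1K\sum_kA_k(t-m_{S_0,k})^2\ge\EE_Q\frac1{2K^2}\sum_{k,l}a_ka_l(m_{S_0,k}-m_{S_0,l})^2.
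\]
Here we used $\sum_{k,l}a_ka_l(x_k-x_l)^2\le2(\sum_ka_k)\sum_ka_kx_k^2$ with $x_k=t-m_{S_0,k}$.

Let $\alpha=\EE_Q(1-A_k)_+$, which does not depend on $k$. The $a_k$ are independent of $S_0$, and $\EE_Q[a_ka_l]\ge1-2\alpha$. Since $B'=(2K^2)^{-1}\EE\sum_{k,l}(m_{S,k}-m_{S,l})^2$, we obtain $A\ge(1-2\alpha)B'$.

\noindent\textbf{Truncation}. Let $\kappa=M^{1-\eta/3}$, and define $A'_k\le A_k$ by replacing $\Lambda_j$ with $\Lambda_j\1\{\Lambda_j\le\kappa\}$. Under $Q$ and given $(S_i,O_i)_{1\le i\le n}$, the summands are i.i.d.\ in $j$, and $\Lambda_j$ has mean one. The conditional mean of $A'_k$ is thus one minus the conditional mean of $\Lambda_1\1\{\Lambda_1>\kappa\}$. Its conditional variance is at most $K\kappa/M$. For any $v>0$, it follows that
\[
\alpha\le\EE_Q[\Lambda_1\1\{\Lambda_1>\kappa\}]+\sqrt{K\kappa/M}\le\kappa^{-v}\,\EE_Q\Lambda_1^{1+v}+\sqrt K\,M^{-\eta/6}.
\]

\noindent\textbf{A moment bound that is uniform over models}. The factors $r$ of $\Lambda_1$ are i.i.d.\ and lie in $[0,K]$. They satisfy $\EE_Qr=1$ and $\EE_Q[r\log r]=I'$. On $[0,K]$,
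\[
r^{1+v}-1-(1+v)(r-1)\le v(1+v)K^v\,(r\log r-r+1).
\]
Indeed, both sides and their derivatives vanish at $r=1$, and their second derivatives are ordered. Hence $\EE_Q\Lambda_1^{1+v}\le\exp\{v(1+v)K^vnI'\}$. Choose $v>0$, depending only on $K$ and $\eta$, such that $(1+v)K^v(1-\eta)\le1-2\eta/3$. Then
\[
\alpha\le M^{-v\eta/3}+\sqrt K\,M^{-\eta/6},
\]
which is at most $\eta/2$ for $M\ge M_0(K,\eta)$.
\end{proof}

\subsection{Relative error}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Write $\Psi=\Psi_0(1/n)$, which is positive by Lemma~\ref{lem:basic}(a).

\noindent\textbf{Construction of the pseudo-outcome}. Put $\lambda=1/(n\sqrt\Psi)$. The ball $\{|\Gamma|\le1/(2\lambda)\}$ of $L^\infty(\nu)$ is weak$^*$ compact. On it, consider the convex lower semicontinuous functions
\[
F_{\theta,\theta'}(\Gamma)=\big(T(\theta)-\EE_\theta\Gamma\big)-\big(T(\theta')-\EE_{\theta'}\Gamma\big)+\lambda\big(\EE_\theta\Gamma^2+\EE_{\theta'}\Gamma^2\big).
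\]
Take a finite convex combination, and let $\pi_+$ and $\pi_-$ be the resulting laws of $\theta$ and $\theta'$. At $\Gamma=(p_+-p_-)/(2\lambda(p_++p_-))$, with $0/0=0$, its value is $m_+-m_--\chi/(2\lambda)$. By \eqref{eq:two} and concavity,
\[
m_+-m_-\le2\sqrt{\Psi_0(\chi)}\le2\sqrt{\Psi\max(1,n\chi)}\le2\sqrt\Psi\,(1+n\chi/4).
\]
The value is thus at most $2\sqrt\Psi$. The minimax theorem gives one $\Gamma$ with $F_{\theta,\theta'}(\Gamma)\le2\sqrt\Psi$ for all $\theta,\theta'$. Taking $\theta=\theta'$ shows that $\var_\theta\Gamma\le n\Psi$. Dropping the quadratic terms shows that the bias ranges over an interval of length at most $2\sqrt\Psi$. After adding a constant to $\Gamma$, its absolute bias is at most $\sqrt\Psi$.

\noindent\textbf{Upper bound}. Let $D^2=\int(\hat\tau_1-\hat\tau_2)^2d\PP_X$. The squared bias of \eqref{eq:deltahat} is at most $4\Psi D^2$. Lemma~\ref{lem:basic}(a) gives $L^2\le4n\Psi$, so the variance is at most
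\[
\frac{D^2}n\big\{(2L+2\sqrt\Psi)^2+4n\Psi\big\}\le40\Psi D^2.
\]

\noindent\textbf{Lower bound}. Take a configuration with $I\le1/n$ and $B>0$. Apply Lemma~\ref{lem:basic}(b) with $K=2$ and $p=1/8$, and use the random table of Lemma~\ref{lem:twowords}. Then $D^2=4B'=B/4$. Given $J$, the relative error has mean $(-1)^JD^2$ and variance $O(1/N)$. As $N\to\infty$, its Bayes risk is therefore at least $D^4\,\EE[4\xi(1-\xi)]-o(1)\ge D^4/2-o(1)$. Hence $\cE(n)\ge D^2/2=B/8$.

\noindent\textbf{The parametric case}. An unbiased $\Gamma$ with bounded variance gives $\cE(n)=O(1/n)$ through \eqref{eq:deltahat}. Conversely, suppose that $\cE(n)=O(1/n)$. The pseudo-outcomes $\Gamma_n$ constructed above then have vanishing bias and second moments bounded uniformly in $n$ and $\theta$. Every dominated family is dominated by a countable mixture $Q$ of its members \citep{halmos}, and $(\Gamma_n)$ is bounded in $L^2(Q)$. By weak compactness and Mazur's lemma, some convex combinations of its tails converge $Q$-almost surely to a function $\Gamma$. These combinations are bounded in every $L^2(P_\theta)$. Uniform integrability gives $\EE_\theta\Gamma=T(\theta)$, and Fatou's lemma bounds the second moments.
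\end{proof}

\subsection{Minimax regret}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
By the choice of $\beta$, every configuration satisfies
\begin{equation}\label{eq:super}
B-\gamma V-\beta I\le\Psi_\gamma(\eps)-\beta\eps.
\end{equation}
Fix $(\omega,u)$, and choose $\alpha\in(0,1)$ with $-\beta\log(1-\alpha)\le\zeta/2$. Let $t$ range over $\cT$. Let $q$ range over the weak$^*$ compact convex set $\{q\in L^\infty(\nu)^M:q_j\ge\alpha/M,\ \sum_jq_j=1\}$. Define
\[
F_{j,\theta}(t,q)=(t-T(\theta))^2-(1+\gamma)(u_j-T(\theta))^2-\beta\,\EE_\theta\log(q_j(O)/\omega_j).
\]
These functions are convex and lower semicontinuous. Indeed, $-\EE_\theta\log q_j$ is the supremum of the continuous affine maps $q\mapsto\EE_\theta[1+\log f-fq_j]$ over measurable $f$ with values in $[1,M/\alpha]$.

A finite convex combination of the $F_{j,\theta}$ corresponds to a law of $(U,\theta)$ with $U\in\{1,\dots,M\}$. This is a configuration with one stratum. Choose $t=\EE T$ and $q_j(o)=(1-\alpha)\PP(U=j\mid O=o)+\alpha/M$. Then
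\[
\EE(t-T)^2=B+V,\qquad \EE(u_U-T)^2\ge V,
\]
\[
\EE\log\frac{q_U(O)}{\omega_U}\ge\log(1-\alpha)+I+\KL(\PP_U\|\omega)\ge\log(1-\alpha)+I.
\]
By \eqref{eq:super}, the combination is at most $\Psi_\gamma(\eps)-\beta\eps+\zeta/2$. The minimax theorem yields \eqref{eq:rule} with $\zeta/2$ in place of $\zeta$. We take a version of $q$ that satisfies its constraints everywhere.

For fixed $(t,q)$, the functions $F_{j,\theta}$ are continuous in $(\omega,u)$, uniformly in $(j,\theta)$. The same $(t,q)$ therefore satisfies \eqref{eq:rule} on a neighborhood of $(\omega,u)$. Countably many such neighborhoods cover the domain. Using the first one that contains $(\omega,u)$ gives measurable maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps=(\log M)/n$.

\noindent\textbf{Upper bound}. Fix $j$. Apply \eqref{eq:rule} conditionally on $X_i$ and the first $i-1$ units, with $\theta=\theta(X_i)$. Since $X_i$ is independent of $\hat\tau^{(i)}$,
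\[
\EE\,\phi(\hat\tau^{(i)})-(1+\gamma)\phi(\hat\tau_j)\le\Psi_\gamma(\eps)-\beta\eps+\zeta+\beta\,\EE\log\frac{\omega^{(i+1)}_j}{\omega_j^{(i)}}.
\]
The logarithms sum over $i$ to $\log(M\omega_j^{(n+1)})\le\log M=n\eps$. Averaging over $i$ and using the convexity of $\phi$ gives $\EE\,\phi(\hat\tau)-(1+\gamma)\phi(\hat\tau_j)\le\Psi_\gamma(\eps)+\zeta$. Let $\zeta\to0$.

\noindent\textbf{Lower bound}. Take any configuration with $I\le\eps$. First apply Lemma~\ref{lem:basic}(b) with $K=2$ and $p=1/(8\log M)$. Repeating a candidate does not change the problem, so Lemma~\ref{lem:twowords} and \eqref{eq:bayes} give
\[
\cR_\gamma(n,M)\ge\cR_\gamma(n,2)\ge\frac{B}{32\log M}-\gamma V.
\]
Next fix $\eta\in(0,1)$, and apply Lemma~\ref{lem:basic}(b) with $K=\lceil1/\eta\rceil$ and $p=1-\eta$. For $M\ge M_0(K,\eta)$, Lemma~\ref{lem:cover} and \eqref{eq:bayes} give
\[
\cR_\gamma(n,M)\ge(1-\eta)^3B-\gamma V.
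\]
Let $c_M$ be the supremum of $1/(32\log M)$ and of all $(1-\eta)^3$ with $M\ge M_0(\lceil1/\eta\rceil,\eta)$. It depends only on $M$, is positive and tends to one, so $\inf_Mc_M>0$. We have shown that $\cR_\gamma(n,M)\ge c_M\{B-(\gamma/c_M)V\}$. Taking the supremum over configurations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Put $\eps=\log(M|\cG|)/(np)$, and start with equal weights on the pairs $(j,G)$. At $x$, call a pair active if $x\in G$. Apply Proposition~\ref{prop:rule} to the active pairs, with their weights normalized to sum to one. After observing $O_i$, redistribute their total weight in the proportions $q(O_i)$, and leave the other weights unchanged. If no pair is active, predict any fixed value in $\cT$.

Multiply \eqref{eq:rule} for the pair $(j,G)$ by $\1\{X_i\in G\}$ and sum as before. The averaged predictor satisfies
\[
\PP_X(G)\big\{\EE\,\phi_G(\hat\tau)-(1+\gamma)\phi_G(\hat\tau_j)\big\}\le\PP_X(G)\big\{\Psi_\gamma(\eps)-\beta\eps+\zeta\big\}+\beta p\eps.
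\]
Divide by $\PP_X(G)\ge p$.
\end{proof}

\subsection{Binary outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
A mixture of the $P_\theta$ equals $P_{\bar\theta}$, where $\bar\theta\in\Theta$ is the mean of $\theta$. In any configuration, write $\bar\theta_{S,U}-\bar\theta_S=(d_0,d_1)$ for the difference of the conditional means. Pinsker's inequality in each arm gives
\begin{equation}\label{eq:pinsker}
I\ge2\,\EE\big[(1-e)d_0^2+e\,d_1^2\big].
\end{equation}
If $\gamma^*<\infty$, then its definition, the Lipschitz property and \eqref{eq:pinsker} give
\begin{equation}\label{eq:binup}
\sqrt B\le\|m_{S,U}-T(\bar\theta_S)\|_2\le\|m_{S,U}-T(\bar\theta_{S,U})\|_2+\|T(\bar\theta_{S,U})-T(\bar\theta_S)\|_2\le\sqrt{\gamma^*V}+C\sqrt I.
\end{equation}

(a) For $\gamma>\gamma^*$, \eqref{eq:binup} implies $B\le\gamma V+C'I$. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(a) then give $\cR_\gamma\asymp\eps$.

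For $\gamma<\gamma'<\gamma^*$, there is a law $\pi$ whose gap $g=\EE_\pi T-T(\EE_\pi\theta)$ satisfies $g^2>\gamma'\var_\pi T$. Let $U=1$ with probability $\alpha$, in which case $\theta\sim\pi$. Otherwise let $U=0$ and $\theta=\EE_\pi\theta$. Then $I=0$, and
\[
B-\gamma'V=\alpha\{(1-\alpha)g^2-\gamma'\var_\pi T\}
\]
is positive for small $\alpha$. Hence $\cR_\gamma(n,M)\ge c_M\Psi_{\gamma'}(0)>0$ as soon as $\gamma/c_M\le\gamma'$.

(b) By definition, $\gamma^*=0$ exactly when $T$ preserves finite convex combinations, that is, when it is affine. In that case \eqref{eq:binup} and Lemma~\ref{lem:basic}(a) give $\Psi_0(1/n)\asymp1/n$. Otherwise the proof of (a) gives $\Psi_0(0)>0$. Apply Theorem~\ref{thm:relative}.

(c) There is a law $\pi$ on two points with the same effect for which $g\ne0$. The two-point configuration of $\pi$ and the point mass at $\EE_\pi\theta$ has $B=g^2/4$ and $V=I=0$. Thus $\Psi_\gamma(0)\ge g^2/4$ for all $\gamma$. Since $V=0$, the random table has $\hat\tau_J=\tau$.

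(d) Let $\Omega$ be the open convex set, and fix $t\in T(\Theta)$. The level set $\{T=t\}$ is a convex one-dimensional submanifold, so it is a relatively open subset of a line $\ell_t$. It is also closed in $\Omega$, and hence equals $\ell_t\cap\Omega$. Choose $r>0$ such that the closed $r$-neighborhood of $\Theta$ lies in $\Omega$. On this neighborhood, $0<g_-\le|\nabla T|\le g_+$ for some constants $g_\pm$.

Let $\theta\in\Theta$. If $\mathrm{dist}(\theta,\ell_t)\le r$, projecting onto $\ell_t$ shows that $|T(\theta)-t|\le g_+\mathrm{dist}(\theta,\ell_t)$. If $|T(\theta)-t|<g_-r$, following the gradient to level $t$ shows that $\mathrm{dist}(\theta,\ell_t)\le|T(\theta)-t|/g_-$. Both quantities are bounded, so $|T(\theta)-t|\asymp\mathrm{dist}(\theta,\ell_t)$ uniformly over $\theta\in\Theta$ and $t\in T(\Theta)$. Take $t=\EE T$, which lies in $T(\Theta)$ by connectedness. Since the distance to a line is convex,
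\[
|T(\EE\theta)-t|\lesssim\mathrm{dist}(\EE\theta,\ell_t)\le\EE\,\mathrm{dist}(\theta,\ell_t)\lesssim\sqrt{\var\,T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
(a) Here $B=\EE(d_1-d_0)^2$. By \eqref{eq:pinsker} and the Cauchy--Schwarz inequality, $I\ge2e(1-e)B$. Conversely, take the point masses at $(\mu_0,\mu_1)=(1/2\mp es,\ 1/2\pm(1-e)s)$. They have $B=s^2$, $V=0$ and $I=(2+o(1))e(1-e)s^2$ as $s\to0$. Thus $\Psi_\gamma(\eps)\sim\eps/(2e(1-e))$ uniformly in $\gamma$, and Theorem~\ref{thm:main} applies.

(b) Put $\bar\mu=\EE\mu_0$. Then $T(\EE\theta)-\EE T=\mathrm{Cov}(\mu_0,T)/\bar\mu$, and
\[
\frac{\mathrm{Cov}(\mu_0,T)^2}{\bar\mu^2}\le\frac{(b-\bar\mu)(\bar\mu-a)}{\bar\mu^2}\,\var\,T\le\frac{(b-a)^2}{4ab}\,\var\,T.
\]
Equality holds for the law on $(\mu_0,T)\in\{(a,t_-),(b,t_+)\}$ with $\bar\mu=2ab/(a+b)$.

(c) The level curve for the odds ratio $r$ is $\mu_1=r\mu_0/(1+(r-1)\mu_0)$. Its second derivative does not vanish when $r\ne1$, so $T$ is not collapsible on any square. In the small square, take two points of the level curve through the center, at distance of order $s$ from each other. Their midpoint is at vertical distance of order $s^2$ from the curve. Since $\partial T/\partial\mu_1\ge4$, the gap satisfies $|g|\gtrsim s^2$. Theorem~\ref{thm:relative} gives $\cE(n)\ge\Psi_0(0)/8\ge g^2/32$.
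\end{proof}

\subsection{Count and survival outcomes}

\begin{lemma}\label{lem:score}
Let $\eta\in[0,1)$. Suppose that for each $t\in\cT$ there is a function $\Gamma_t(O)$ such that, for all $\theta$,
\[
\EE_\theta\Gamma_t^2\le v,\qquad |\EE_\theta\Gamma_t-(T(\theta)-t)|\le\eta|T(\theta)-t|+b_0.
\]
Then $\Psi_\gamma(\eps)\le2(2\sqrt{v\eps}+b_0)^2/(1-\eta)^2$ for every $\gamma\ge2\eta^2/(1-\eta)^2$.
\end{lemma}

\begin{proof}
In a configuration, let $\Gamma=\Gamma_{m_S}(O)$ and $R=T-m_S-\EE_\theta\Gamma_{m_S}$. Then $\|R\|_2\le\eta\sqrt{B+V}+b_0$, and
\[
m_{S,U}-m_S=\big(\EE[\Gamma\mid S,U]-\EE[\Gamma\mid S]\big)+\big(\EE[R\mid S,U]-\EE[R\mid S]\big).
\]
By the Cauchy--Schwarz inequality, the square of the first term is at most $4vH^2(p_{S,U},p_S)$. The second term has $L^2$ norm at most $\|R\|_2$. Hence $(1-\eta)\sqrt B\le2\sqrt{vI}+b_0+\eta\sqrt V$. Squaring gives the claim.
\end{proof}

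\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
For $Y$ Poisson with mean $\mu\le b$, the falling factorial $(Y)_j$ has mean $\mu^j$. Its second moment is $\sum_{i\le j}\binom ji^2i!\,\mu^{2j-i}\le C^jj!$. Given polynomials $f_0$ and $f_1$, replace each power $\mu^j$ by $(Y)_j$ to obtain $\tilde f_0$ and $\tilde f_1$. Then
\begin{equation}\label{eq:poly}
\frac We\tilde f_1(Y)-\frac{1-W}{1-e}\tilde f_0(Y)\qquad\text{has mean}\qquad f_1(\mu_1)-f_0(\mu_0).
\end{equation}

\noindent\textbf{Part (a), upper bound}. Write $\mu=(a+b)/2+\{(b-a)/2\}\cos\varphi$ with $\varphi\in[0,\pi]$. Then $\mu=c_0(1+2\rho^{-1}\cos\varphi+\rho^{-2})$, where $c_0=(\sqrt a+\sqrt b)^2/4$. This gives the Chebyshev expansion
\begin{equation}\label{eq:cheb}
\log\mu=\log c_0+2\sum_{j\ge1}\frac{(-1)^{j+1}}{j\rho^j}\cos(j\varphi).
\end{equation}
Its truncation at $j=k$ is a polynomial in $\mu$ of degree $k$, with coefficients at most $C^k$ in absolute value and error $O(\rho^{-k})$. Use this polynomial for both $f_0$ and $f_1$ in \eqref{eq:poly}, and subtract $t$. Lemma~\ref{lem:score} with $\eta=0$ gives
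\[
\Psi_0(\eps)\lesssim C^kk!\,\eps+\rho^{-2k}.
\]
Let $k_\eps=\log(1/\eps)/\log\log(1/\eps)$, and take $k=\lfloor(1-\alpha)k_\eps\rfloor$ for fixed $\alpha\in(0,1)$. The first term is $\eps^{\alpha+o(1)}$, which is negligible compared with the second.

\noindent\textbf{Part (a), lower bound}. Fix $\mu_0=a$, and let the angle $\varphi$ of $\mu_1$ have density $(1\pm\cos(k\varphi))/\pi$. The two laws of $\mu_1$ have the same moments up to order $k-1$. By \eqref{eq:cheb}, their means of $\log\mu_1$ differ by $2/(k\rho^k)$. By Carath\'eodory's theorem, there are finitely supported laws $\pi_\pm$ on $[a,b]$ with these same moments and logarithmic means. Expanding the Poisson probabilities as $\sum_i(-1)^i\mu^{y+i}/(y!\,i!)$ gives
\[
\int|p_+-p_-|\le\sum_{j\ge k}\frac{(2b)^j}{j!}\le\exp(2b)\frac{(2b)^k}{k!}.
\]
For $k=\lceil(1+\alpha)k_\eps\rceil$ and small $\eps$, this is at most $\eps$. By \eqref{eq:two}, $\Psi_0(\eps)\ge k^{-2}\rho^{-2k}$. Letting $\alpha\to0$ shows that $\log\Psi_0(\eps)\sim-2k_\eps\log\rho$. Theorems~\ref{thm:relative} and~\ref{thm:main} give (a).

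\noindent\textbf{Part (b)}. Choose $\eta\in(0,1)$ with $2\eta^2/(1-\eta)^2\le\gamma$. By the Weierstrass theorem, some polynomial $f$ satisfies $|xf'(x)-1|\le\eta$ on $[a^2/b,b^2/a]$. The map $y\mapsto f(\exp y)-y$ is then $\eta$-Lipschitz on the corresponding interval. For every $t\in\cT$, it follows that
\[
\big|f(\exp(-t)\mu_1)-f(\mu_0)-(T-t)\big|\le\eta|T-t|.
\]
Thus \eqref{eq:poly} supplies the functions in Lemma~\ref{lem:score}, with $b_0=0$ and finite $v$. Hence $\Psi_\gamma(\eps)\lesssim\eps$. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(a) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
By Theorems~\ref{thm:relative} and~\ref{thm:main}, it suffices to bound $\Psi_\gamma$.

\noindent\textbf{Upper bound}. Let $\Lambda$ be the cumulative baseline hazard, $h\in(0,1)$ and $C_0=b\exp(2t_0)$. Define
\[
\Gamma_t=\frac{\1\{Y\le h\}}{C_0h}\Big(\frac{W\exp(-t)}e-\frac{1-W}{1-e}\Big).
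\]
Since $P_\theta(Y\le h\mid W=w)=\exp(wT)\Lambda(h)+O(h^2)$, we have $\EE_\theta\Gamma_t^2=O(1/h)$ and
\[
\EE_\theta\Gamma_t=\frac{\Lambda(h)}{C_0h}\{\exp(T-t)-1\}+O(h).
\]
By the mean value theorem, the main term is $T-t$ times a number in $[(a/b)\exp(-4t_0),1]$. Lemma~\ref{lem:score} applies with $\eta=1-(a/b)\exp(-4t_0)$. For $\gamma\ge\gamma_0:=2\eta^2/(1-\eta)^2$, it gives $\Psi_\gamma(\eps)\lesssim\eps/h+h^2$. Take $h=\eps^{1/3}/2$.

\noindent\textbf{Lower bound}. Let $r=\exp(t_0)>1$ and $\bar\lambda=(a+b)/2$. Let $s>0$ be small, and put $h=C_1s$, with the constant $C_1$ chosen below. Let $\pi_-$ be the point mass with constant baseline hazard $\bar\lambda$ and hazard ratio $r-s$. We construct a mixture $\pi_+$ with hazard ratio $r$ that imitates $\pi_-$ after time $h$.

The function $G(z)=\log\cosh(rz)-r\log\cosh z$ satisfies $G'(z)=r(\tanh(rz)-\tanh z)\asymp z$ and $G(z)\asymp z^2$ on $[0,1]$. Put $\psi(y)=y^2/h$ for $y\le h$, and $\psi(y)=y$ for $h<y\le1$. For small $s$, define $D(y)\in[0,1]$ by $G(D(y))=s\bar\lambda\psi(y)$. Then $D$ is continuous, $D(0)=0$, and for $y\notin\{0,h\}$,
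\[
0\le D'(y)=\frac{s\bar\lambda\psi'(y)}{G'(D(y))}\lesssim\frac{\sqrt s\,\psi'(y)}{\sqrt{\psi(y)}}\le2\sqrt{s/h}=\frac2{\sqrt{C_1}}.
\]
Let $\pi_+$ give equal weight to the two cumulative baseline hazards
\[
\bar\lambda y+\log\cosh D(y)+D(y),\qquad \bar\lambda y+\log\cosh D(y)-D(y),
\]
each with hazard ratio $r$. Their derivatives differ from $\bar\lambda$ by at most $2D'$. They therefore lie in $[a,b]$ once $C_1$ is large enough.

Under $\pi_+$, the control survival function is $\exp(-\bar\lambda y)$, as it is under $\pi_-$. The treated survival function is
\[
\exp\{-r\bar\lambda y+G(D(y))\}=\exp\{-(r-s)\bar\lambda y+s\bar\lambda(\psi(y)-y)\}.
\]
It agrees with the one under $\pi_-$ for $y\ge h$. Thus $p_+=p_-$ except for treated events before time $h$. These events have probability $O(h)$. On them $p_+/p_-=1+O(s)$, because $0\le\psi'\le2$. By \eqref{eq:two}, $I\lesssim s^2h\lesssim s^3$. On the other hand, $V=0$ and $B=\frac14\log^2(r/(r-s))\asymp s^2$. Taking $s$ to be a small multiple of $\eps^{1/3}$ gives $\Psi_\gamma(\eps)\gtrsim\eps^{2/3}$ for all $\gamma\ge0$ and $\eps\le1$.
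\end{proof}

\end{document}
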